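# The Limits of Imitation from Return-Reweighted Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

PAIL (Cao et al., 2024) weights imperfect demonstrations by their estimated returns and then imitates them. We study how far one round of this scheme can be improved in finite discounted MDPs with known dynamics. The best demonstrator supplies a share $\alpha$ of the data, and values are normalized to $[0,1]$.

First, an imitator that sees only state-action pairs or short segments, labelled with their trajectory's exact return, cannot match the best demonstrator even with unlimited data. For small $\alpha$ and long enough horizons, its worst-case gap is $1-O(\alpha^{1/4})$. Second, replacing one average in the imitation objective by a soft minimum over whole trajectories removes this obstruction. With exact returns and exact optimization, the gap is at most $\beta W_\alpha$ plus the usual estimation error. Here $\beta$ is the temperature and $W_\alpha e^{W_\alpha+1}=(1-\alpha)/\alpha$. Third, suppose the imitator receives only $n$ trajectories, resampled by a fixed function of the return, in an MDP with $m$ state-action pairs. For fixed $\alpha\in(0,1)$, as $m$ and $n/m$ grow, the minimax gap over all weight functions and imitators is
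$$(1+o(1))\,W_\alpha/\ln(n/m).$$
Only asymptotically exponential weights attain it.

## 1. Introduction

Demonstration datasets often mix demonstrators of unequal skill. A common remedy is to score each trajectory, favour the high scores, and pass the result to an imitation learning (IL) algorithm. The scoring model then needs to be accurate only on the demonstrations. PAIL (Cao et al., 2024) follows this design, with softmax weights computed from a preference reward and an imitation step that matches state-action distributions.

The analysis of PAIL bounds the gap to the best demonstrator by a *quality error*, a *consistency error*, and estimation and optimization errors. The first two are both small only if the best demonstrator's scores are nearly equal and lie well above all other scores. Under stochastic dynamics this can fail even with a perfect reward model, because good demonstrators have unlucky episodes and poor ones have lucky episodes. The bound does not tell us whether the fault lies in the analysis, the weights, or the imitation step.

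In this paper, we show that it lies in the imitation step, and we find the limit that remains once this step is repaired.

1. **Local imitation fails for every weighting by return.** With return-labelled segments of length $k$, the minimax gap is $\Theta(\gamma^k)$ for $\alpha\le1/15$ and discount $\gamma\ge1/2$. For small $\alpha$ and long horizons it approaches the largest possible value (Theorem 5.1).
2. **A soft minimum repairs it.** When the scores are accurate on the demonstrations, a single term $\beta W_\alpha$ replaces the quality and consistency errors. Its constant is optimal (Theorem 4.2).
3. **The repaired method is asymptotically minimax optimal for resampled data, including the constant** (Theorems 4.3 and 5.2). Unless the MDP is very small, tuning the weights to the return distribution gains at most a factor of two (Theorem 5.3).

Like the theorem of Cao et al., our results concern one round of reweighting and imitation, without demonstration augmentation.

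## 2. Related Work

**Imitation from reweighted demonstrations.** The closest result is Theorem 4.3 of Cao et al. (2024), restated in Section 3. Saha & Das (2026) bound the sensitivity of the weighted discriminator loss to score errors. Hong et al. (2023) analyse softmax trajectory weights under deterministic transitions and give a stochastic counterexample. Paster et al. (2022), Brandfonbrener et al. (2022) and Eysenbach et al. (2022) exhibit failures of outcome-conditioned cloning. Russo (2026) proves that success conditioning improves a Markov behaviour policy, and notes that mixtures require the history as state. These works study particular algorithms, whereas our lower bounds cover every imitator with a given kind of input.

**Trajectory-level objectives.** Projecting an exponentially tilted trajectory law onto policies in reverse KL divergence yields KL-regularized control (Rawlik et al., 2012; Levine, 2018). Our objective is the Donsker–Varadhan form of this divergence, restricted to additive test functions. Kostrikov et al. (2020) use that form on state-action pairs, and Birrell et al. (2022) study restricted divergences in general. Lacotte et al. (2019) use a trajectory-level risk measure in adversarial IL to match an expert's risk profile. Offline learning with explicit trajectory feedback (Zhan et al., 2024; Ren & Xie, 2026) gives the learner more information than our lower bounds allow. Appendix A separates our contributions from the borrowed ideas.

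## 3. Preliminaries

**Markov decision process.** We consider finite MDPs with discount $\gamma\in(0,1)$, state-dependent action sets, $m$ state-action pairs, and reward $r\in[0,1]^m$. A trajectory $\tau$ has state-action distribution $d^\tau(s,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb I(s_t=s,a_t=a)$. Its means under a policy $\pi$ and a trajectory law $\nu$ are $d^\pi$ and $d^\nu$. The vectors $d^\pi$ form a convex polytope (Puterman, 1994). For $u\in[0,1]^m$ put
$$R_u(\tau)=\langle d^\tau,u\rangle,\qquad J_u(\pi)=\langle d^\pi,u\rangle .$$
We write $R=R_r$ and $J=J_r$, so $J(\pi)=(1-\gamma)V^\pi\in[0,1]$.

**Imperfect demonstrations.** An *$\alpha$-instance* is an MDP together with a finite mixture $\mu$ of trajectory laws of stationary policies, called demonstrators. A demonstrator $\pi^h$ of highest value must have share at least $\alpha$. We measure a policy by
$$\mathrm{Gap}(\hat\pi)=J(\pi^h)-J(\hat\pi).$$
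For $\alpha\in(0,1]$, let $W=W_\alpha\ge0$ solve
$$We^{W+1}=(1-\alpha)/\alpha. \tag{1}$$
Thus $W_1=0$, $W_{1/2}\approx0.278$, and $W_\alpha\sim\ln(1/\alpha)$ as $\alpha\to0$.

An *imitator* knows $\alpha$ and the dynamics, including the initial distribution and $\gamma$. It learns about $r$ and $\mu$ only through its input. It may randomize and may output a history-dependent policy.

**The PAIL bound.** Let a dataset $\mathcal D^d$ consist of trajectories $\mathcal D^h$ from $\pi^h$ and other trajectories $\mathcal D^l$. Given scores $f(\tau)$, PAIL uses weights $\rho\propto e^{f/\beta}$. Suppose $\|d^{\pi^h}-d^{\mathcal D^h}\|_1\le\epsilon_{\rm EST}$ and $\hat\pi$ minimizes $\|d^\pi-d^\rho\|_1$ up to $\epsilon_{\rm OPT}$. In our units, Cao et al. prove
$$\mathrm{Gap}(\hat\pi)\le\underbrace{4|\mathcal D^l|e^{-\Delta_1/\beta}}_{\text{quality}}+\underbrace{4(e^{\Delta_2/\beta}-1)}_{\text{consistency}}+2\epsilon_{\rm EST}+\epsilon_{\rm OPT}, \tag{2}$$
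where $\Delta_1=\max_{\mathcal D^h}f-\max_{\mathcal D^l}f$ and $\Delta_2=\max_{\mathcal D^h}f-\min_{\mathcal D^h}f$.

## 4. Method

We keep PAIL's weights and change the imitation objective. Section 4.1 analyses the new objective on a given weighted dataset. Section 4.2 treats resampled data.

### 4.1. Soft-Minimum Imitation

**Definition 4.1.** Given a trajectory law $\rho$ and $\beta>0$, *soft-minimum imitation* maximizes
$$F(\pi)=\min_{u\in[0,1]^m}\Big\{J_u(\pi)+\beta\ln\mathbb E_{\tau\sim\rho}\,e^{-R_u(\tau)/\beta}\Big\}. \tag{3}$$

State-action matching has $-\mathbb E_\rho R_u$ in place of the second term. In (3), the discriminator $u$ is still a state-action reward, and the expression in braces is linear in $d^\pi$ and convex in $u$. When $u=r$ and the scores are exact, the factor $e^{-R_u/\beta}$ cancels the softmax weights. This lets the discriminator undo their preference for lucky episodes.

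**Theorem 4.2.** *Let $\mu,\nu$ be trajectory laws with $\mu\ge\alpha\nu$ and $\|d^\nu-d^{\pi^h}\|_1\le\epsilon_{\rm EST}$. Suppose $f-R$ lies in an interval of length $\zeta$, $\mu$-almost surely, and let $\rho\propto e^{f/\beta}\mu$. If $F(\hat\pi)\ge\max_\pi F(\pi)-\epsilon_{\rm OPT}$, then*
$$\mathrm{Gap}(\hat\pi)\le\Big(\sqrt{\beta W_\alpha}+\sqrt{\zeta+\epsilon_{\rm OPT}}\Big)^2+\epsilon_{\rm EST}. \tag{4}$$

In the setting of (2), take $\mu$ uniform on $\mathcal D^d$, $\nu$ uniform on $\mathcal D^h$, and $\alpha=|\mathcal D^h|/|\mathcal D^d|$. Neither $\Delta_1$ nor $\Delta_2$ appears, and the scores need to be accurate only on the demonstrations. When $\beta(1+W_\alpha)\le1$, no imitator given $\rho$ can guarantee less than $\beta W_\alpha$ on all $\alpha$-instances (Remark B.3).

### 4.2. Imitation from Resampled Demonstrations

Cao et al. define their reweighted dataset by resampling. To formalize this, call $w:[0,1]\to[0,\infty)$ a *weight function* if it is bounded, measurable and not identically zero. A *resampling imitator* knows $w$ and receives $n$ independent whole trajectories, without scores, from
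$$\mu_w\propto w(R)\,\mu .$$
It receives nothing if $\mathbb E_\mu w(R)=0$. We write $L=\ln(n/m)$.

**Theorem 4.3.** *Fix $\alpha\in(0,1)$ and let $L\to\infty$. Take $w(y)=e^{y/\beta}$ with $1/\beta=L-4\ln L$, and maximize (3) with $\rho$ the empirical law of the sample. Then, uniformly over $\alpha$-instances with at most $m$ state-action pairs,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le(1+o(1))\,W_\alpha/L .$$

A trade-off in $\beta$ therefore remains under resampling. A high temperature retains poor demonstrators, while a low one discards the unlucky episodes of the good demonstrator.

## 5. Lower Bounds

This section answers three questions. **Q1:** Can a different weighting by return rescue state-action matching? (Theorem 5.1) **Q2:** Can any weight function and imitator beat Theorem 4.3? (Theorem 5.2) **Q3:** How much can tuning the weights to the returns help? (Theorem 5.3) All returns in this section are exact.

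### 5.1. Imitation from Pairs and Segments

Let $\sigma_t=((s_j,a_j))_{j=t}^{t+k-1}$. A *$k$-local imitator* receives, for every $t$, the exact joint law of $(\sigma_t,R(\tau))$ under $\mu$. It can therefore compute the reweighted segment distributions for all weight functions at once. The case $k=1$ includes PAIL's imitation step with any temperature or regularizer, and behavioural cloning with any return or rank weights. The case $k=2$ includes discriminators on transitions.

**Theorem 5.1.** *Let $k\ge1$ and $\gamma\in(0,1)$.*

*(a) If $\alpha\le1/15$, every $k$-local imitator has expected gap at least $\gamma^{k+2}/6$ on some $\alpha$-instance with five demonstrators.*

*(b) If $K\ge5$ is an integer, $\alpha\le1/(2K^4)$ and $(k+1)(1-\gamma)\le K^{-2}$, every $k$-local imitator has expected gap at least $1-4/K$ on some $\alpha$-instance.*

*(c) For every $\alpha$, some $k$-local imitator has gap at most $3\gamma^k$ on all $\alpha$-instances.*

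*In (a) and (b), all demonstrators are deterministic and $\pi^h$ is optimal.*

Segments must thus span the effective horizon before the gap becomes small. Ignoring the returns and matching $d^\mu$ already gives a gap of at most $1-\alpha$. In the regime of (b), exact returns improve this to no better than $1-O(\alpha^{1/4})$.

The instance for (a) has two stages. In each, a correct arm pays 2 and a wrong arm pays 1. The best demonstrator has mass 1 and earns 4. For each stage we add two demonstrators:

- One of mass 3 plays the correct arm there and earns 0 in the other stage.
- One of mass 4 plays the wrong arm there. In the other stage it plays a lottery that pays 3 with probability $1/4$ and 1 otherwise.

Each arm now appears with mass 1 at total 4 and with mass 3 at total 2, so the labels cannot distinguish the arms.

### 5.2. Arbitrary Weight Functions

**Theorem 5.2.** *Fix $\alpha,\gamma\in(0,1)$ and let $m\to\infty$ and $L\to\infty$. There are dynamics with at most $m$ state-action pairs for which the following hold, even if $w$ is chosen with knowledge of the dynamics.*

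*(a) For every weight function and resampling imitator, some $\alpha$-instance with at most two demonstrators has $\mathbb E\,\mathrm{Gap}\ge(1-o(1))W_\alpha/L$.*

*(b) If a weight function and an imitator attain $(1+o(1))W_\alpha/L$ on all these instances, then for each fixed $y_0>0$,*
$$\ln\frac{w(y)}{w(1)}=(y-1)L+o(L)\qquad\text{uniformly for }y\in[y_0,1].$$

Together with Theorem 4.3, part (a) shows that a small gap $\epsilon$ takes $m\exp((1+o(1))W_\alpha/\epsilon)$ resampled trajectories. Part (b) justifies PAIL's softmax weights: on the logarithmic scale, they are the only optimal choice.

### 5.3. Weights Tuned to the Returns

Cao et al. tune $\beta$ for each dataset. Rank weights and top-percentile filters also depend on the distribution of returns. The next result covers any rule based on that distribution alone.

**Theorem 5.3.** *Fix $\alpha,\gamma\in(0,1)$, and let $L\to\infty$ with $m\ge L^7$. Let $w$ be determined by $n,m,\alpha,\gamma$ and the law of $R$ under $\mu$, with $\mathbb E_\mu w(R)>0$. Then every resampling imitator has*
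$$\mathbb E\,\mathrm{Gap}\ge(1/2-o(1))\,W_\alpha/L$$
*on some $\alpha$-instance with at most $m$ state-action pairs.*

## 6. Discussion and Future Work

Reweighting and then imitating can lose information in two ways. Cutting trajectories into short segments leaves a constant gap. Replacing scores by sampling frequencies makes the convergence logarithmic. An imitator that keeps both whole trajectories and exact weights avoids both losses, since it can take $\beta\to0$ in Theorem 4.2.

We have not closed the factor of two in Theorem 5.3, nor found the best exponent of $\alpha$ in Theorem 5.1(b). Our upper bounds assume known dynamics and take the score error $\zeta$ as given. Our lower bounds do not cover further scored rollouts, randomly chosen weight functions, or weights that depend on other features of a trajectory. They are worst-case statements and do not contradict PAIL's experimental results.

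## References

Birrell, J., Dupuis, P., Katsoulakis, M., Pantazis, Y., and Rey-Bellet, L. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. *JMLR*, 2022.

Brandfonbrener, D., Bietti, A., Buckman, J., Laroche, R., and Bruna, J. When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*, 2022.

Cao, X., Luo, F.-M., Ye, J., Xu, T., Zhang, Z., and Yu, Y. Limited preference aided imitation learning from imperfect demonstrations. *ICML*, 2024.

Eysenbach, B., Udatha, S., Levine, S., and Salakhutdinov, R. Imitating past successes can be very suboptimal. *NeurIPS*, 2022.

Hong, Z.-W., Agrawal, P., Tachet des Combes, R., and Laroche, R. Harnessing mixed offline reinforcement learning datasets via trajectory weighting. *ICLR*, 2023.

Kostrikov, I., Nachum, O., and Tompson, J. Imitation learning via off-policy distribution matching. *ICLR*, 2020.

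Lacotte, J., Ghavamzadeh, M., Chow, Y., and Pavone, M. Risk-sensitive generative adversarial imitation learning. *AISTATS*, 2019.

Levine, S. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.

Li, H. and Huh, W. T. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management*, 2011.

Paster, K., McIlraith, S., and Ba, J. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *NeurIPS*, 2022.

Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

Rawlik, K., Toussaint, M., and Vijayakumar, S. On stochastic optimal control and reinforcement learning by approximate inference. *RSS*, 2012.

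Ren, X. and Xie, T. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

Russo, D. Success conditioning as policy improvement: The optimization problem solved by imitating success. *ICML*, 2026.

Saha, S. and Das, S. Outperforming imperfect demonstrator: Investigating preference integration in adversarial imitation learning. arXiv:2612.11761, 2026.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

Zhan, W., Uehara, M., Kallus, N., Lee, J. D., and Sun, W. Provable offline preference-based reinforcement learning. *ICLR*, 2024.

## A. Contributions over Existing Work

### A.1. Compared to PAIL

Bound (2) can be smaller than (4) when scores are well separated, and the two bounds concern different objectives. Bound (4), however, needs no separation. In the instances of Theorem 5.1, lucky trajectories tie with those of $\pi^h$, and every local imitator fails. A sharper analysis of state-action matching therefore cannot dispense with separation in general.

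### A.2. Compared to Other Analyses

Given the exact tilted density, the control-as-inference identity yields a gap of $\beta\ln(1/\alpha)$. Theorems 4.2 and 4.3 obtain the optimal constant using only additive discriminators and samples. The calculation in Lemma B.1 is of the kind that produces the Lambert function in logit pricing (Li & Huh, 2011). Step 1 of Appendix B.4 adapts the unobserved-state argument of Rajaraman et al. (2020). To our knowledge, the guarantees for (3) and the three lower bounds are new.

## B. Proof

### B.1. Proof of Theorem 4.2

**Lemma B.1.** *If $\mu\ge\alpha\nu$, $U$ is bounded and $b>0$, then*
$$\frac{\mathbb E_\mu[Ue^{U/b}]}{\mathbb E_\mu[e^{U/b}]}\ge\mathbb E_\nu U-bW.$$

*Proof.* Let $Y=(U-\mathbb E_\nu U)/b+W$, so $\mathbb E_\nu Y=W$. The claim is equivalent to $\mathbb E_\mu[Ye^Y]\ge0$.

Define $g(y)=ye^y$ for $y\ge-1$ and $g(y)=-1/e$ otherwise. Then $g$ is convex and $-1/e\le g(y)\le ye^y$. The measure $\mu-\alpha\nu$ is nonnegative with mass $1-\alpha$. By Jensen's inequality and (1),
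$$\mathbb E_\mu[Ye^Y]\ge\alpha\,\mathbb E_\nu g(Y)-\frac{1-\alpha}e\ge\alpha We^W-\frac{1-\alpha}e=0.\qquad\square$$

Define $\Psi(u)=\beta\ln\mathbb E_\mu e^{(R-R_u)/\beta}$, a continuous convex function of $u$.

**Lemma B.2.** *Let $\mu,\nu$ be as in Theorem 4.2. Let $\tilde\Psi$ be continuous on $[0,1]^m$, with $\tilde\Psi-\Psi$ in an interval of length $\zeta$. If $\hat\pi$ maximizes $\min_u\{J_u(\pi)+\tilde\Psi(u)\}$ up to $\epsilon_{\rm OPT}$, then (4) holds.*

*Proof.* Let $\xi=\zeta+\epsilon_{\rm OPT}$ and $F_0(\pi)=\min_u\{J_u(\pi)+\Psi(u)\}$. The difference between the two objectives lies in the same interval of length $\zeta$. Hence $F_0(\hat\pi)\ge\max F_0-\xi$.

For a continuous concave-convex function on a product of compact convex sets, the maximum and minimum can be exchanged (Sion, 1958). So some $v\in[0,1]^m$ satisfies
$$\max F_0=J_v^*+\Psi(v),\qquad\text{where }J_v^*=\max_\pi J_v(\pi).$$

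Put $U=R-R_v$ and $\varphi(x)=\beta\ln\mathbb E_\mu e^{xU/\beta}$. For $t\in(0,1)$, let $u=(1-t)v+tr$. Then $\Psi(v)=\varphi(1)$ and $\Psi(u)=\varphi(1-t)$. Testing $F_0(\hat\pi)$ at $u$ gives
$$(1-t)J_v(\hat\pi)+tJ(\hat\pi)+\varphi(1-t)\ge J_v^*+\varphi(1)-\xi .$$
We have $J_v^*\ge(1-t)J_v(\hat\pi)+tJ_v(\pi^h)$. By convexity, $\varphi(1)-\varphi(1-t)\ge t\varphi'(1-t)$. Therefore
$$J(\hat\pi)\ge J_v(\pi^h)+\varphi'(1-t)-\xi/t .$$
Lemma B.1 with $b=\beta/(1-t)$ gives $\varphi'(1-t)\ge\mathbb E_\nu U-\beta W/(1-t)$. Since $\|r-v\|_\infty\le1$,
$$\mathbb E_\nu U=\langle d^\nu,r-v\rangle\ge J(\pi^h)-J_v(\pi^h)-\epsilon_{\rm EST}.$$
Combining these,
$$\mathrm{Gap}(\hat\pi)\le\frac{\beta W}{1-t}+\frac\xi t+\epsilon_{\rm EST}.$$
Taking the infimum over $t$ gives (4). $\square$

The second term of (3) equals $\beta\ln\mathbb E_\mu e^{(f-R_u)/\beta}$ minus a constant. Its difference from $\Psi$ thus lies in an interval of length $\zeta$, and Lemma B.2 proves Theorem 4.2. $\square$

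### B.2. Proof of Theorem 4.3

For fixed $u$, the variables $e^{-R_u(\tau_i)/\beta}$ are independent and lie in $[0,1]$. Their mean is at least $e^{-1/\beta}=L^4m/n$. By the multiplicative Chernoff bound, their average has relative error above $1/L$ with probability at most $2e^{-mL^2/3}$.

Take a sup-norm net of the reward cube with radius $L^{-2}$ and at most $(L^2+1)^m$ points. By a union bound, the relative error is at most $1/L$ on the whole net, except with probability $o(1/L)$.

Let $\tilde\Psi$ be the second term of (3) for the empirical law. Its population version is $\Psi$ minus a constant, and both are 1-Lipschitz in the sup norm. On the good event, they therefore differ everywhere by at most $2\beta/L+2L^{-2}=O(L^{-2})$.

Apply Lemma B.2 with $\nu$ the trajectory law of $\pi^h$, so that $\epsilon_{\rm EST}=0$. It gives
$$\mathrm{Gap}\le\big(\sqrt{\beta W}+O(1/L)\big)^2=(1+o(1))W/L.$$
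The bad event adds $o(1/L)$ in expectation. $\square$

### B.3. Proof of Theorem 5.1

**The MDP.** Fix integers $H,K\ge2$ and a probability $p\in(0,1-1/H]$, and let $q=1-p$. Choose times $0=T_1<\dots<T_H<T_{H+1}=\infty$ with $T_{i+1}-T_i>k$. Stage $i$ is the time interval $[T_i,T_{i+1})$.

The first step of each stage has reward zero, as do its last $k-1$ steps if $i<H$. The other steps are *paid*. Let $\omega_i$ be the sum of $(1-\gamma)\gamma^t$ over the paid steps of stage $i$, and let $\omega=\min_i\omega_i$. To *pay $x\in[0,H+1]$ in stage $i$* means to give reward $x\omega/((H+1)\omega_i)\in[0,1]$ at each paid step. This adds $x\omega/(H+1)$ to $R$.

There are hub states $z_1,\dots,z_H$. The process starts at $z_1$, and $z_i$ can be visited only at time $T_i$. Each action at $z_i$ starts a *route* covering stages $i,\dots,j-1$ for some $j\in\{i+1,\dots,H+1\}$. A route consists of its initial state-action pair, followed by states of its own with one action each.

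If $j\le H$, the route leads to a corridor of $k-1$ single-action states and then to $z_j$. All routes to $z_j$ share this corridor. If $j=H+1$, the route ends in absorbing states of its own. The routes from $z_i$ are as follows.

- There are $K$ *arms*, each covering stage $i$ only. A secret correct arm pays $H$ and the others pay 1.
- For each $j$, an *idle* route pays 1 in every stage it covers.
- For each $j$, a *lottery* route branches at its first transition. With probability $p$ it wins and pays $H+1$ in every stage it covers. Otherwise it pays 1 in each.
- Every idle or lottery route has a *taxed* copy, which pays one less per stage.

The dynamics do not depend on the secrets.

**The demonstrators.** We give unnormalized masses. The policy $\pi^h$ has mass 1 and always plays the correct arm. It is optimal, because $1+pH\le H$.

For each stage $i$, consider the block of stages before $i$ and the block after $i$, omitting an empty block. A *plan* $b$ assigns either "lottery" or "idle" to each block. Let $c_b$ be the product of $1/p$ for each lottery and $-q/p$ for each idle block.

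- If $c_b>0$, add one demonstrator of mass $c_b$ for each wrong arm of stage $i$. It plays that arm and covers each block by the single untaxed route that $b$ specifies.
- If $c_b<0$, add one demonstrator of mass $-c_b$. It plays the correct arm of stage $i$ and covers each block by the corresponding taxed route.

Let $N$ count the stages covered by winning lotteries. The total tax $H-1$ equals the advantage of the correct arm. Both kinds of demonstrator therefore receive total payment $H+HN$. The payment $H^2$ of $\pi^h$ equals this expression at $N=H-1$.

**The input does not depend on the secrets.** For a block of $\ell$ stages,
$$\tfrac1p(q+px^\ell)-\tfrac qp=x^\ell .$$
Multiplying over the blocks gives $\sum_bc_b\,\mathbb E_b[x^N]=x^{H-1}$, that is,
$$x^{H-1}+\sum_{c_b<0}|c_b|\,\mathbb E_b[x^N]=\sum_{c_b>0}c_b\,\mathbb E_b[x^N]. \tag{5}$$
On the left, the coefficient of $x^j$ is the mass of trajectories that use the correct arm of stage $i$ and receive $H+Hj$. On the right, it is the corresponding mass for any one wrong arm.

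Thus the measure $\mu(\text{a given arm is used},\,R\in\cdot)$ is the same for all arms of a stage, and does not depend on the secrets. By construction, the corresponding measure for any other route and lottery outcome does not depend on the secrets either.

Consecutive routes are separated by exactly $k-1$ corridor pairs, so a segment of length $k$ meets exactly one route. Because corridors are shared, a given segment occurs at time $t$ exactly when its route is used with its lottery outcome, if that outcome is visible in the segment. The measures above therefore determine the law of $(\sigma_t,R)$ for every $t$.

**The gap.** Draw the secrets independently and uniformly. The imitator's policy is independent of them. In each stage, an arm then pays $1+(H-1)/K$ on average, and any other route pays at most $1+pH$ on average. For some choice of secrets,
$$\mathbb E\,\mathrm{Gap}\ge\frac{H\omega}{H+1}\Big(H-1-\max\Big\{\frac{H-1}K,\,pH\Big\}\Big). \tag{6}$$

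**Part (a).** Take $H=K=2$ and $p=1/4$. The masses are $1,4,3,4,3$, so $\pi^h$ has share $1/15$. Let $\ell\ge1$ be the least integer with $\gamma^\ell\le1/2$, and set $T_2=\ell+k$. Then
$$\omega_1=\gamma(1-\gamma^\ell)\ge\gamma/2,\qquad\omega_2=\gamma^{\ell+k+1}\ge\gamma^{k+2}/2.$$
The right side of (6) is $\omega/3\ge\gamma^{k+2}/6$.

**Part (b).** Take $H=K$ and $p=1/K$. An interior stage adds mass $(K-1)(2K^2+1)$, and an end stage adds $K^2-1$. The total mass is thus at most $2K^4$.

For $i\le K$, let $T_i$ be the least $t$ with $\gamma^t\le1-(i-1)/K$. Each time step has discounted weight at most $1-\gamma$. Each stage therefore has weight at least $1/K-(1-\gamma)>k(1-\gamma)$, so it has more than $k$ steps. At most $k$ of them are unpaid, which gives
$$\omega\ge1/K-(k+1)(1-\gamma)\ge(1-1/K)/K .$$
The right side of (6) is at least $(1-1/K)\frac{K-2}{K+1}\ge1-4/K$.

**Part (c).** Add time to the state, and send the process to an absorbing zero-reward state after $k$ steps. The truncated return $R'$ satisfies $0\le R-R'\le\gamma^k$.

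The imitator can compute the law of $\sigma_0$ under the weights $e^{R/\beta}$. This is the softmax reweighting of the truncated demonstrations with score
$$f=\beta\ln\mathbb E_\mu[e^{R/\beta}\mid\sigma_0],\qquad 0\le f-R'\le\gamma^k .$$
For small enough $\beta$, Theorem 4.2 gives a truncated gap of at most $(\sqrt{\beta W}+\gamma^{k/2})^2\le2\gamma^k$. Acting arbitrarily after $k$ steps loses at most another $\gamma^k$. $\square$

### B.4. Proof of Theorem 5.2

We use MDPs whose initial state is a random *context*. Each action there, called an arm, leads to its own single-action absorbing state with the same reward. The return equals that reward, and each arm uses two state-action pairs.

Let $K=\lfloor m/6\rfloor$ and $\eta=L^{-1/2}$, with $m$ and $L$ large. A main context has probability $1-\eta$ and $K$ arms. There are also $K$ side contexts, each with probability $\eta/K$ and two arms. This uses $6K\le m$ pairs.

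Fix $w$ and an imitator. Let $\epsilon\ge0$ be their worst expected gap over $\alpha$-instances with these dynamics and at most two demonstrators. Put
$$\Lambda=\ln(2n/K)=L+O(1),\qquad\kappa=(1-\eta)\Big(\frac W{1+W}-\frac1K\Big).$$

**Step 1: the weights have limited range.** *If $4\epsilon/\eta<y\le1$ and $w(z)>0$, then $w(y)>e^{-\Lambda}w(z)$.*

Suppose not. Let all main arms pay $z$. Independently in each side context, let a uniformly random arm pay $y$ and the other pay 0. A single demonstrator plays the first main arm and the paying side arms.

A draw from $\mu_w$ falls in a given side context with probability at most
$$\frac{(\eta/K)\,w(y)}{(1-\eta)\,w(z)}\le\frac{e^{-\Lambda}}K=\frac1{2n}.$$
That context is absent from the sample with probability at least $1/2$. In that event, its paying arm is uniform given the sample. The demonstrator is optimal in every context, so the average gap is at least $\eta y/4>\epsilon$, a contradiction.

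**Step 2: the weights must grow.** *If $y<y'$ and $0<w(y')\le e^{1+W}w(y)$, then $\epsilon\ge\kappa(y'-y)$.*

Let $j=\lceil K/(1+W)\rceil<K$. A uniformly random set of $j$ main arms pays $y'$. All other arms, including the side arms, pay $y$. The demonstrator $\pi^h$ is uniform on this set, and a second demonstrator is uniform on the other main arms. Both play the first arm in side contexts.

Give them shares proportional to $j/w(y')$ and $(K-j)/w(y)$. By (1), the ratio of the shares is
$$\frac j{K-j}\cdot\frac{w(y)}{w(y')}\ge\frac1{We^{1+W}}=\frac\alpha{1-\alpha},$$
so this is an $\alpha$-instance. All main arms have equal mass under $\mu_w$, which therefore does not depend on the random set. The average gap is $(1-\eta)(1-j/K)(y'-y)\ge\kappa(y'-y)$.

**Part (a).** We may assume $\epsilon\le2W/L$. Set
$$y_*=4\epsilon/\eta+L^{-2}=o(1),\qquad\delta=\epsilon/\kappa+L^{-2}=o(1).$$
By Step 1, $h=\ln w$ is finite on $[y_*,1]$ and varies there by at most $\Lambda$. By Step 2, $h$ increases by more than $1+W$ between any two points of this interval that are at least $\delta$ apart. Splitting $[y,y']$ into $\lfloor(y'-y)/\delta\rfloor$ equal pieces gives
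$$h(y')-h(y)\ge(1+W)\Big\lfloor\frac{y'-y}\delta\Big\rfloor\qquad\text{for }y_*\le y,\quad y+\delta\le y'\le1. \tag{7}$$
Taking $y=y_*$ and $y'=1$ yields $\Lambda\ge(1+W)\big((1-y_*)/\delta-1\big)$. Hence $\delta\ge(1-o(1))(1+W)/L$, and so $\epsilon\ge(1-o(1))W/L$.

**Part (b).** Now $(1+W)/\delta\ge(1-o(1))L$. For $y\in[y_0,1]$, (7) gives
$$h(y)-h(y_*)\ge yL-o(L).$$
Together with $h(1)-h(y_*)\le\Lambda$, this yields $h(1)-h(y)\le(1-y)L+o(L)$.

For $y\le1-\delta$, the reverse inequality follows from (7). For $y>1-\delta$, it follows from $h(y)\le h(y_*)+\Lambda\le h(1)+o(L)$. $\square$

**Remark B.3.** Step 2 also applies to an imitator that knows $\mu_w$ exactly. Take $\eta=0$, $w(y)=e^{y/\beta}$, $y=0$ and $y'=\beta(1+W)\le1$. The gap is at least $\beta(W-(1+W)/K)$, which tends to $\beta W$ as $K\to\infty$.

### B.5. Proof of Theorem 5.3

Let $K=\lceil L^2\rceil$ and $Y=\{1/K,2/K,\dots,1\}$. In every instance below, $R$ is uniform on $Y$ under $\mu$. This fixes $w$, which we scale so that $\max_Yw=1$. Then $\mathbb E_\mu w(R)\ge1/K$. Put
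$$c=\lfloor m/8\rfloor,\qquad\Lambda=\ln(2Kn/c)=(1+o(1))L,\qquad B=\Big\lceil\frac{\Lambda}{1+W}\Big\rceil,\qquad\eta=1/L .$$
Let $Y_0=\{y\in Y:w(y)\le e^{-\Lambda}\}$. Split the rest of $Y$ into classes $Y_1,\dots,Y_B$, within each of which $w$ varies by a factor of at most $e^{1+W}$. Let $p_b=|Y_b|/K$.

We use two demonstrators, with shares $\alpha$ and $1-\alpha$, and three kinds of context. The first demonstrator is optimal everywhere. Secret choices are independent across contexts.

**Rarely sampled contexts.** For each $y\in Y_0$, create $\lceil c/K\rceil$ equally likely two-armed contexts of total probability $1/K$. In each, a random arm pays $y$ and the other pays 0. Both demonstrators play the paying arm.

A draw hits a given one of these contexts with probability at most $Ke^{-\Lambda}/c=1/(2n)$. As in Step 1 above, their contribution to the average gap is at least
$$\sum_{y\in Y_0}\frac y{4K}\ge\frac{p_0^2}8 .$$

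**Contexts with indistinguishable arms.** For a nonempty class $Y_b$ with $b\ge1$, let $Q$ be the quantile function of its uniform law. Draw $x$ uniformly from $(0,1-\alpha)$ and, independently, $x'$ uniformly from $(1-\alpha,1)$. Let $\lambda_b$ be the law of $(y,y')=(Q(x),Q(x'))$. Then $y\le y'$ and $y'-y\ge(x'-x)p_b-1/K$, so
$$\mathbb E_{\lambda_b}[y'-y]\ge p_b/2-1/K .$$

For each pair in the support of $\lambda_b$, create a $K$-armed context of probability $(1-\eta)p_b\lambda_b(y,y')$. Set
$$\theta=\frac{\alpha w(y')}{\alpha w(y')+(1-\alpha)w(y)},\qquad j=\lceil K\theta\rceil .$$
By (1), $\theta\le1/(1+W)$. Also, $\theta$ is bounded below by a positive constant depending only on $\alpha$. A uniformly random set of $j$ *good* arms pays $y'$, and the rest pay $y$. Define $a$ by
$$\frac a{1-a}=\frac{j\,w(y)}{(K-j)\,w(y')}.$$
Then $\alpha\le a\le\alpha+O(1/K)$.

The first demonstrator is uniform on the good arms. The second plays a uniform good arm with probability $(a-\alpha)/(1-\alpha)$, and a uniform other arm otherwise. The good arms thus have conditional mass $a$ under $\mu$, and all $K$ arms have equal mass under $\mu_w$.

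Let $\kappa=(1-\eta)\big(\frac W{1+W}-\frac1K\big)$. As in Step 2 above, and by Cauchy–Schwarz, these contexts contribute at least
$$\kappa\sum_{b\ge1}p_b\Big(\frac{p_b}2-\frac1K\Big)\ge\frac{\kappa(1-p_0)^2}{2B}-\frac1K .$$

**Padding contexts.** For large $L$, we have $(1-\eta)a\le\alpha$ and $(1-\eta)(1-a)\le1-\alpha$. Under $\lambda_b$, mixing the laws of $y'$ and $y$ with weights $\alpha$ and $1-\alpha$ gives the uniform law on $Y_b$. Each return level has therefore received mass at most $1/K$.

Add at most $K$ one-armed contexts to bring every level to exactly $1/K$. The context probabilities now sum to one, and $R$ is uniform on $Y$ as required. The number of state-action pairs is at most
$$4(c+K)+2K^3+2K\le m$$
for large $L$, since $m\ge L^7$.

**Conclusion.** Let $A=\kappa/(2B)=(1+o(1))W/(2L)$. The gap averaged over the secrets is at least
$$\frac{p_0^2}8+A(1-p_0)^2-\frac1K\ge\frac A{1+8A}-\frac1K=\Big(\frac12-o(1)\Big)\frac WL .$$
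Some choice of secrets attains at least this average. $\square$
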